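# Complex Zeros Decide the Learning Rate of the Sparse Reject Option Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual reject option classifier describes both boundaries of its rejection region as level sets of one function. In this paper, we ask when a Gaussian kernel can do this efficiently. We study the question for the sparse double ramp SVM (SDR-SVM) of Shah and Manwani, whose generalization bound assumes a polynomially small approximation error. For irreducible algebraic boundaries, we show that this assumption holds if and only if the two boundaries have no common point in *complex* space. With a fixed kernel and polynomial regularization, the excess risk on $N$ examples is polynomially small if there is no such point. It is $N^{-\Theta(1/\log\log N)}$ if the boundaries meet only outside the data domain, and $(\log N)^{-\Theta(1)}$ if they touch. The middle rate also holds for the XOR mixture of four Gaussians. Learning the two boundaries with two functions gives a rate close to $N^{-1/2}$ in every case.

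## 1 Introduction

A classifier with a reject option may decline to label an example and pay a small fixed cost instead. This is useful when a wrong label costs much more than a referral. For example, a screening test can pass its unclear cases to a specialist.

Let $(x,y)$ be drawn from a distribution on $\mathcal X\times\{+1,-1\}$, and let $\eta(x)=P(y=1\mid x)$. A mistake costs $1$ and a rejection costs $d\in(0,1/2)$. We call this loss $L_d$. The optimal rule predicts $+1$ where $\eta>1-d$, predicts $-1$ where $\eta<d$, and rejects elsewhere (Chow 1970). Thus, it has two boundaries. Most kernel methods use one score $f$ and a width $\rho>0$, and output
$$\mathbb I_{\{f(x)>\rho\}}-\mathbb I_{\{f(x)<-\rho\}},\tag{1}$$
where $0$ means rejection. In feature space, the boundaries of (1) are parallel hyperplanes. The Gaussian kernel is universal, so this restriction costs nothing in the limit. We ask what it does to the rate when each boundary by itself is easy to learn.

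Convex surrogates for (1) are studied by Bartlett and Wegkamp (2008), Grandvalet et al. (2008) and Wegkamp and Yuan (2011). Manwani et al. (2015) introduce the non-convex double ramp loss. Shah and Manwani (2019) combine it with an $l_1$ penalty to obtain SDR-SVM, which they run with the Gaussian kernel. They derive a polynomial rate from an assumption on the approximation error, but do not examine when it holds. Cortes, DeSalvo and Mohri (2016) argue for a separate rejection function. Their example, and the related one of Mao, Mohri and Zhong (2024), concern restricted function classes and give no rates for a universal kernel. For least squares, a fixed Gaussian kernel cannot approximate a target of finite smoothness at a polynomial rate (Smale and Zhou 2003), and for the hinge loss one usually shrinks the kernel width polynomially (Steinwart and Scovel 2007). These results do not settle the ramp loss, which only needs the right level sets and has no fixed target function. The closest technique we know is that of Daniely, Linial and Shalev-Shwartz (2014). They use label noise to force a kernel predictor to behave like a bounded polynomial of low degree. We use the rejection region in this way, and then continue the boundaries into $\mathbb C^n$.

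### Our Contributions

- We characterize the assumption behind the SDR-SVM bound. For irreducible algebraic boundaries, it holds exactly when they have no common complex point.
- We find three regimes for the approximation error, with upper and lower bounds in each. For two straight boundaries, we also find the exact constant in the exponent.
- We show that the two slow regimes give the true rates of SDR-SVM under $L_d$, and that both disappear if the two ramps use separate functions.
- We show that the middle regime becomes polynomial when the kernel parameter grows like $\log N$, and that no slower growth is enough.
- We bound the number of support vectors from below, with no condition on the size of the coefficients.

Section 2 describes the setting and Section 3 gives the results. Examples are in Section 4 and closing remarks in Section 5. The longer proofs are in the appendices.

## 2 Problem Setting

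Let $\mathcal X\subset\mathbb R^n$, $n\ge2$, be a closed box with nonempty interior. Let $\mathcal K(x,x')=\exp(-\gamma|x-x'|^2)$, with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distribution and on fixed parameters, but never on the classifier, the sample size, the regularization or a polynomial degree.

### 2.1 SDR-SVM and Its Untied Version

As in the generalization analysis and experiments of Shah and Manwani, the slope parameter is $\mu=1$. With $r(t)=\min(2,\max(0,1-t))$, the double ramp loss is
$$L_{dr}(t,\rho)=d\,r(t-\rho)+(1-d)\,r(t+\rho).$$
Given $N$ independent examples, SDR-SVM minimizes
$$J=\lambda\sum_{i=1}^N\alpha_i+\frac1N\sum_{i=1}^NL_{dr}(y_if(x_i),\rho)$$
over $f=h+b$, where $h=\sum_i\alpha_iy_i\mathcal K(x_i,\cdot)$, $\alpha_i\ge0$, $b\in\mathbb R$ and $\rho\ge1$.

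Let $\Delta_d(f,\rho)$ and $\Delta_{dr}(f,\rho)$ be the excess risks under $L_d$ and $L_{dr}$. The approximation error is
$$\mathcal A(\lambda)=\inf_{h\in\mathcal H,\;b\in\mathbb R,\;\rho\ge1}\ \frac\lambda2\|h\|^2+\Delta_{dr}(h+b,\rho).\tag{2}$$
Taking $f=0$ and $\rho=1$ shows that $\mathcal A(\lambda)$ and $\min J$ are less than $1$. Shah and Manwani state the rate $N^{-\beta/(4\beta+2)}$ under the following condition.

**Assumption 1.** For some $\beta\in(0,1]$ and $c_\beta>0$, we have $\mathcal A(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

The loss splits into one term for each boundary. Put $f_+=f-\rho$ and $f_-=-f-\rho$. Let $\ell(1,t)=d\,r(t)$ and $\ell(-1,t)=(1-d)\,r(-t)$. Then
$$L_{dr}(yf,\rho)=\ell(y,f_+)+\ell(-y,f_-).\tag{3}$$
For comparison, the *untied machine* learns $f_+$ and $f_-$ independently. For each sign, it minimizes $\lambda\sum_i\alpha_i+\frac1N\sum_i\ell(\pm y_i,f_\pm(x_i))$ over $f_\pm=\pm\sum_i\alpha_iy_i\mathcal K(x_i,\cdot)+b$ with $\alpha_i\ge0$. It predicts $+1$ if only $f_+$ is positive, predicts $-1$ if only $f_-$ is positive, and rejects otherwise.

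### 2.2 The Two Boundaries

Let $x$ have density $\psi$, and put
$$w_+=\psi\,(\eta-1+d),\qquad w_-=\psi\,(d-\eta).$$
An *exponential polynomial* is a finite sum $\sum_jP_j(x)e^{\langle a_j,x\rangle}$ with real polynomials $P_j$ and $a_j\in\mathbb R^n$. Ordinary polynomials are a special case. We assume the following throughout.

**Assumption 2.** There are exponential polynomials $p,q$ and a number $\nu\ge0$ such that:

- (a) On $\mathcal X$, $\operatorname{sgn}w_+=\operatorname{sgn}p$, and $c|p|^\nu\le|w_+|\le C|p|^\nu$ wherever $p\ne0$. The same holds for $w_-$ and $q$.
- (b) Each of $p,q$ has a zero in the interior of $\mathcal X$, and has nonzero gradient at all of its zeros in $\mathcal X$.
- (c) Both $p$ and $q$ are negative at some point of $\mathcal X$.

Here $\nu=0$ allows $\eta$ to jump at the boundaries, and $\nu=1$ covers a smooth crossing. We write $X_+$, $X_-$ and $X_0$ for the parts of the interior of $\mathcal X$ where $p>0$, where $q>0$, and where both are negative. Since $w_++w_-\le0$, on $\mathcal X$ we have
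$$p\ge0\ \text{ and }\ q\ge0\quad\Longrightarrow\quad p=q=0.\tag{4}$$
By (b), the set $\{x\in\mathcal X:|p|\le t\}$ has volume at most $Ct$. Hence
$$\int_{\{|p|\le t\}}|w_+|+\int_{\{|q|\le t\}}|w_-|\le Ct^{1+\nu}.\tag{5}$$

Both $p$ and $q$ extend to entire functions on $\mathbb C^n$. We distinguish three relative positions of the boundaries.

**Definition 1.** The boundaries are

- *separated* if $pU_0+qV_0=1$ for some exponential polynomials $U_0,V_0$;
- *linked* if some irreducible component of $\{p=0\}\subset\mathbb C^n$ intersects some irreducible component of $\{q=0\}\subset\mathbb C^n$, and each of these components meets the interior of $\mathcal X$;
- *touching* if the closures of $X_+$, $X_0$ and $X_-$ have a common point.

## 3 Analysis

We first express the excess risks through the two boundaries. Let $E_+$ be the set where exactly one of $f_+>0$ and $p>0$ holds. Define $E_-$ in the same way from $f_-$ and $q$.

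**Proposition 1.** *For the classifier (1), $\Delta_d=\int_{E_+}|w_+|+\int_{E_-}|w_-|$. If $\rho\ge1$, then*
$$\Delta_d\le\Delta_{dr}=\int_{\mathcal X}|w_+|\,r(\operatorname{sgn}(p)f_+)+\int_{\mathcal X}|w_-|\,r(\operatorname{sgn}(q)f_-).\tag{6}$$
*The right side of (6) also bounds the excess $L_d$ risk of the untied rule.*

*Proof.* Given $x$, the $L_d$ risk equals $d-(\eta-1+d)\mathbb I_{\{f_+>0\}}-(d-\eta)\mathbb I_{\{f_->0\}}$. Subtracting its minimum gives the first formula. For the untied rule this expression is an upper bound, since it equals $1-d>d$ when both functions are positive.

Since $r(t)+r(-t)=2$, the conditional mean of (3) is $(\eta-1+d)r(f_+)+(d-\eta)r(f_-)$ plus a term free of $f$. One of the values $f\in\{0,\pm(\rho+1)\}$ minimizes both summands, which gives the equality in (6). The inequality follows from $r(t)\ge1$ for $t\le0$. ∎

The inequality $\Delta_d\le\Delta_{dr}$ is Theorem 3 of Shah and Manwani (2019).

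### 3.1 Lower Bounds for a Single Score

Let $\mathbb B_R$ be the closed ball of radius $R$ about $0$ in $\mathbb C^n$. We say that $(f,\rho)$ has *effective degree* $k$ if $f$ is entire and some real polynomial $P$ of degree at most $k$ satisfies $|f/\rho-P|\le2^{-k}$ on $\mathbb B_R$. The radius is fixed by the next result.

**Proposition 2.** *There are $R\ge2$, $k_0$ and $C$, independent of $\gamma$ and with $\mathcal X\subset\mathbb B_{R-1}$, such that the following holds whenever $(f,\rho)$ has effective degree $k\ge k_0$.*

- *(a) If the boundaries are linked, then $\Delta_d(f,\rho)\ge e^{-Ck}$.*
- *(b) If the boundaries are touching, then $\Delta_d(f,\rho)\ge k^{-C}$.*

The proof is in Appendix B. The idea of (a) is that an accurate score is close to $\rho$ on one boundary and close to $-\rho$ on the other. Both relations spread along the complex boundaries, and they contradict each other at a common point.

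**Proposition 3.** *Let $f=h+b$ with $h\in\mathcal H$, and let $\rho>0$. Then $(f,\rho)$ has effective degree $k$ in each of the following cases.*

- *(a) $k\ge C_0\gamma$ and $\|h\|/\rho\le\big(k/(C_0\gamma)\big)^{k/2}$, where $C_0=16eR^2$.*
- *(b) $h$ is a linear combination of $m$ kernel functions centred in $\mathcal X$, $\Delta_d(f,\rho)\le c$, and $k\ge\max(4m,C)$. Here $C$ may depend on $\gamma$.*

The proof is in Appendix C.

### 3.2 Approximation Error

**Theorem 4.** *Fix $\gamma$, and let $L=\log(1/\lambda)$. As $\lambda\to0$:*

1. *If the boundaries are separated, then $\mathcal A(\lambda)=\lambda^{\frac{1+\nu}{3+\nu}+o(1)}$.*
2. *If they are linked and $p,q$ have no common zero in $\mathcal X$, then $\mathcal A(\lambda)=\exp(-\Theta(L/\log L))$.*
3. *If they are touching, then $\mathcal A(\lambda)=L^{-\Theta(1)}$.*

*The lower bound on $\mathcal A$ in case 2 holds for all linked boundaries.*

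The proof is in Appendix D. For algebraic boundaries, we obtain an exact criterion.

**Corollary 5.** *Let $p,q$ be polynomials that are irreducible over $\mathbb C$. Then Assumption 1 holds if and only if $p$ and $q$ have no common zero in $\mathbb C^n$.*

*Proof.* If there is no common zero, Hilbert's Nullstellensatz gives polynomials with $pU_0+qV_0=1$. Taking real parts of the coefficients shows that the boundaries are separated. If there is a common zero, the boundaries are linked, because both zero sets are irreducible. Then $\mathcal A(\lambda)\ge\lambda^{C/\log L}$, which rules out every $\beta>0$. ∎

A generic pair of nonconstant polynomials in $n\ge2$ variables has a common complex zero. Thus, among algebraic boundaries, Assumption 1 is the exception.

SDR-SVM learns $\rho$ together with $f$. The next result, also proved in Appendix D, shows that case 1 depends on $\rho$ being free to grow.

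**Proposition 6.** *Fix $\gamma$ and $\rho_0\ge1$. If the infimum in (2) is restricted to $\rho\le\rho_0$, then it is at least $L^{-C}$ for small $\lambda$. This holds for every distribution satisfying Assumption 2.*

### 3.3 Generalization Error of SDR-SVM

**Theorem 7.** *Fix $\gamma>0$ and $a>0$, and take $\lambda=N^{-a}$. For large $N$, with probability at least $1-1/N$, every global minimizer of $J$ satisfies*
$$\Delta_d\le\mathcal A(\sqrt\lambda)+\sqrt\lambda+C\sqrt{(\log N)^n/N}.\tag{7}$$
*On the same event, in the three cases of Theorem 4:*

1. *$\Delta_d\le N^{-c}$, and $\Delta_d\le N^{-1/2+o(1)}$ if $a\ge3$;*
2. *$\Delta_d=N^{-\Theta(1/\log\log N)}$;*
3. *$\Delta_d=(\log N)^{-\Theta(1)}$.*

*If $a\ge3$, the untied machine has excess $L_d$ risk at most $C\sqrt{(\log N)^n/N}$ with the same probability, whatever the position of the boundaries.*

The proof is in Appendix E. The lower bounds in cases 2 and 3 are deterministic. They hold for every classifier (1) with $\|h\|/\rho\le N^{O(1)}$, however it was trained. Hence they cover other surrogate losses and penalties, and cross-validation over $\lambda\ge N^{-a}$. They also cover every iterate of the successive linear programming algorithm started with $J\le N^{O(1)}$, since that algorithm never increases $J$.

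We next allow the kernel parameter to depend on $N$.

**Corollary 8.** *Consider case 2 of Theorem 4, with $\lambda=N^{-a}$. If $\gamma=o(\log N)$, then SDR-SVM has $\Delta_d\ge N^{-o(1)}$. If $\gamma=\lceil c_1\log N\rceil$ with $c_1>0$ small enough, then for large $N$ it has $\Delta_d\le N^{-c}$ with probability at least $1-1/N$.*

This is also proved in Appendix E.

### 3.4 Sparseness

The following bounds place no restriction on $\lambda$ or on the coefficients.

**Theorem 9.** *Fix $\gamma$. Every classifier (1) with $m\ge1$ support vectors in $\mathcal X$ has $\Delta_d\ge e^{-Cm}$ if the boundaries are linked. It has $\Delta_d\ge(2m)^{-C}$ if they are touching.*

*Proof.* If $\Delta_d$ exceeds the constant $c$ of Proposition 3(b), both bounds hold for large $C$. Otherwise, apply Propositions 3(b) and 2 with $k=\max(4m,\lceil C\rceil,k_0)$. ∎

Thus, for touching boundaries, excess risk $\epsilon$ needs at least $\frac12\epsilon^{-1/C}$ support vectors.

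## 4 Examples

Let $u=\psi\eta$ and $v=\psi(1-\eta)$ be the weighted class densities. Then $w_+=du-(1-d)v$ and $w_-=dv-(1-d)u$. So the common zeros of $w_+$ and $w_-$ are those of the two class densities, for every cost $d$.

### 4.1 Two Circles

Let $\mathcal X=[-3,3]^2$, $p=1-|x|^2$ and $q=|x-(t,0)|^2-4$, where $0\le t<1$. For instance, take $x$ uniform and $\eta=1,\frac12,0$ on $X_+,X_0,X_-$.

For $t=0$ we have $p+q=-3$, so the boundaries are separated. For $t>0$ the real circles are still disjoint. However, $p$ and $q$ both vanish at $x_1=(t^2-3)/(2t)$, $x_2=i\sqrt{x_1^2-1}$. Hence any small shift of one circle moves the problem from case 1 to case 2.

### 4.2 The XOR Mixture

Take four equally weighted Gaussians with identity covariance. The positive class has means $\pm(1,1)$ and the negative class has means $\pm(1,-1)$. Put $\kappa=(1-d)/d>1$, and condition on $\mathcal X=[-T,T]^2$ with $T>\frac12\operatorname{arccosh}\kappa$. In the coordinates $\xi=x_1+x_2$ and $\zeta=x_1-x_2$, we can take $\nu=1$ and
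$$p=\cosh\xi-\kappa\cosh\zeta,\qquad q=\cosh\zeta-\kappa\cosh\xi.$$
The gradient of $p$ vanishes only where $\cosh\xi$ and $\cosh\zeta$ are both $\pm1$, and there $p\ne0$. So the complex curve $\{p=0\}$ is smooth, and its irreducible components are its connected components.

Let $t$ decrease from $\kappa$ to $0$, and set $\zeta=i\arccos(t/\kappa)$. Set $\xi=\operatorname{arccosh}t$ for $t\ge1$ and $\xi=i\arccos t$ for $t\le1$. This path stays in $\{p=0\}$. It starts in the interior of $\mathcal X$ and ends at $\xi=\zeta=i\pi/2$. Exchanging $\xi$ and $\zeta$ gives a path in $\{q=0\}$ with the same endpoint. Also, $p+q<0$ on $\mathbb R^2$.

So this problem is in case 2. SDR-SVM has rate $N^{-\Theta(1/\log\log N)}$ here because both class densities vanish at $x=(i\pi/2,0)$.

### 4.3 Two Lines

Let $\mathcal X=[-1,1]^2$ and $\chi\ge1$. Put $s(x_1)=(\chi-x_1)/(2\chi+2)$ and
$$p=x_2-s(x_1),\qquad q=-x_2-s(x_1).$$
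The lines meet at $(\chi,0)$. The position of this point determines the rate exactly.

**Theorem 10.** *Fix $\gamma$ and $\chi>1$, and let $\omega=\chi+\sqrt{\chi^2-1}$. Then, as $\lambda\to0$,*
$$\log\frac1{\mathcal A(\lambda)}=\big((1+\nu)\log\omega+o(1)\big)\frac{L}{\log L}.$$

The proof is in Appendix F. For $\chi=1$ the boundaries touch, and Theorem 9 requires polynomially many support vectors in $1/\epsilon$. In contrast, an untied rule with four kernel functions is exactly optimal. For each line, it uses the difference of two Gaussians whose centres are mirror images in that line.

## 5 Conclusions

In this paper, we determined when two boundaries can be learnt efficiently as level sets of one Gaussian kernel expansion. The answer depends on where their complex continuations meet, even if this is far from all the data. Untying the two ramps removes the obstruction.

Our upper bounds, like that of Shah and Manwani, concern global minimizers. We do not claim that $N^{-1/2}$ is optimal in case 1. The exponent in case 3 and the constant in case 2 for curved boundaries remain open.

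## Appendix A: Polynomials and the Gaussian Kernel

We use four classical facts. The second is due to Brudnyi and Ganzburg (1973), and for the others see Timan (1963). Below, $P$ has degree at most $k$, $T_k$ is the Chebyshev polynomial, and $\|\cdot\|_E$ is the supremum over $E$.

- **(T1) Markov and Chebyshev.** In one variable, $\|P'\|_I\le2k^2\|P\|_I/|I|$ on an interval $I$. Also, $|P(t)|\le T_k(|t|)\|P\|_{[-1,1]}$ for real $|t|\ge1$.
- **(T2) Remez.** Let $B\subset\mathbb R^n$ be a convex body, and let $E\subset B$ have $\operatorname{vol}E\ge(1-s)\operatorname{vol}B$ with $s<1$. Then
$$\|P\|_B\le T_k\Big(\frac{1+s^{1/n}}{1-s^{1/n}}\Big)\|P\|_E.$$
Since $T_k(1+t)\le e^{k\sqrt{2t}}$, the factor is at most $C^k$ for $s=1/2$. It is at most $C$ for $s=k^{-2n}$ and $k\ge2$.
- **(T3) Bernstein–Walsh.** If $|P|\le1$ on a fixed real ball, then $|P|\le C^k$ on any fixed complex ball. Consequently, the absolute values of its coefficients sum to at most $C^k$.
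- **(T4) Jackson and Bernstein.** On $\mathcal X$, polynomials of degree $k$ approximate an $M$-Lipschitz function within $CM/k$. They approximate a fixed function that is real analytic near $\mathcal X$ within $Ce^{-ck}$.

**Lemma 11.** *The following hold with constants independent of $\gamma$.*

- *(a) Every $h\in\mathcal H$ extends to an entire function. If $k\ge16\gamma R^2$, its Taylor polynomial of degree $k$ has error at most $\|h\|(4e\gamma R^2/k)^{k/2}$ on $\mathbb B_R$.*
- *(b) Let $G=\sum_\alpha c_\alpha x^\alpha$ satisfy $\|G\|_*:=\sum_\alpha|c_\alpha|\sqrt{|\alpha|!/\gamma^{|\alpha|}}<\infty$. For $m\ge1$, put*
$$h=G\,e^{-\gamma|x|^2}\sum_{j<m}(\gamma|x|^2)^j/j!.$$
*Then $\|h\|\le(2n)^m\|G\|_*$, and $|h-G|\le|G|(C\gamma/m)^m$ on $\mathcal X$.*
- *(c) Fix $A\ge1$. Let $P$ have degree at most $k$, with $k\ge\gamma$ and $\|P\|_{\mathcal X}\le A$. Then some $h\in\mathcal H$ has $\|h-P\|_{\mathcal X}\le e^{-Ak}$ and $\|h\|\le(Ck/\gamma)^{k/2}$.*

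*Proof.* The functions $\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\gamma|x|^2}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel 2006).

(a) The Cauchy–Schwarz inequality in this basis gives $|h(z)|\le\|h\|e^{2\gamma|z|^2}$ on $\mathbb C^n$. Put $t^2=k/(4\gamma R^2)\ge4$. By Cauchy's estimate, the homogeneous part of degree $j$ is at most $\|h\|e^{k/2}t^{-j}$ on $\mathbb B_R$. Summing over $j>k$ gives the claim.

(b) The polynomial $|x|^{2j}$ is a sum of $n^j$ monomials. With $l=|\alpha|$, we have $(l+2j)!\le2^{l+4j}\,l!\,(j!)^2$. Hence
$$\Big\|x^\alpha e^{-\gamma|x|^2}\frac{(\gamma|x|^2)^j}{j!}\Big\|\le\frac{(n\gamma)^j}{j!}\sqrt{\frac{(l+2j)!}{(2\gamma)^{l+2j}}}\le(2n)^j\sqrt{\frac{l!}{\gamma^l}}.$$
Summing gives the norm bound. Taylor's formula for the exponential gives $|h-G|\le|G|(\gamma|x|^2)^m/m!$.

(c) By (T3), $\|P\|_*\le(Ck/\gamma)^{k/2}$. Apply (b) with $m$ a large constant multiple of $k$. ∎

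## Appendix B: Proof of Proposition 2

Write $g=f/\rho$, and let $P$ be the approximating polynomial. Fix a closed ball $B\subset X_0$. Both $|w_+|$ and $|w_-|$ are bounded below on $B$. So Proposition 1 gives a constant $c$ such that
$$\Delta_d\le c\quad\Longrightarrow\quad|g|\le1\text{ on at least half of }B.\tag{8}$$

### Linked Boundaries

We need a standard propagation of smallness argument.

**Lemma 12.** *Let $x_+$ be a zero of $p$ in the interior of $\mathcal X$, and let $\Sigma$ be a compact neighbourhood of $x_+$ in the real zero set of $p$. Let $V$ be the irreducible component of $\{p=0\}\subset\mathbb C^n$ through $x_+$, and let $z_0\in V$. There are $\theta>0$ and $R$ such that every entire $G$ with $|G|\le1$ on $\mathbb B_R$ satisfies $|G(z_0)|\le\|G\|_\Sigma^\theta$.*

*Proof.* Let $I$ be a nondegenerate closed segment in the unit disc, and let $Y$ be a compact subset of the disc. The two-constants theorem gives $\theta>0$ with $\|G\|_Y\le\|G\|_I^\theta$ for every holomorphic $G$ bounded by $1$. Applying it to one variable at a time gives the same statement in a polydisc, with $I$ a product of segments. Every nonempty open subset of the polydisc contains such a product.

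Since $\nabla p(x_+)\ne0$, the set $V$ has a polydisc chart at $x_+$ that maps real points into $\Sigma$. The regular points of an irreducible analytic set form a connected manifold (Chirka 1989). So every regular point is joined to $x_+$ by a finite chain of overlapping bounded charts. Applying the polydisc inequality along the chain proves the claim uniformly near that point. Hence it holds uniformly on every compact set of regular points.

If $z_0$ is singular, the complex curve selection lemma gives a holomorphic disc in $V$, centred at $z_0$, whose boundary circle consists of regular points. The maximum principle on this disc completes the proof. ∎

Let $z_0$ be a common point of the two components in Definition 1. Let $\Sigma_+$ and $\Sigma_-$ be small real pieces of these components in the interior of $\mathcal X$. Choose $R\ge2$ and $\theta$ so that Lemma 12 applies to both and $\mathcal X\subset\mathbb B_{R-1}$.

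Take any $\epsilon>\Delta_d$. We may assume that $\epsilon$ is below a small constant, since otherwise $\epsilon\ge e^{-Ck}$ already. By (8), $|P|\le2$ on half of $B$. Then (T2) and (T3) give $|g|\le C^k$ on $\mathbb B_R$. By Cauchy's estimate, $g$ is $C^k$-Lipschitz on $\mathcal X$.

Let $x\in\Sigma_+$, and let $t$ be small. The ball $B(x,t)$ contains a ball of radius $ct$ on which $p\ge ct$, and another on which $p\le-ct$. The integral of $|w_+|$ over each is at least $ct^{n+\nu}$. For $t=C\epsilon^{1/(n+\nu)}$, neither ball is contained in $E_+$. So $B(x,t)$ contains a point with $g>1$ and a point with $g\le1$. The same argument applies to $\Sigma_-$. Therefore
$$\|g-1\|_{\Sigma_+}+\|g+1\|_{\Sigma_-}\le C^k\epsilon^{1/(n+\nu)}.$$
Now apply Lemma 12 to $(g-1)/C^k$ and $(g+1)/C^k$. We get
$$2\le|g(z_0)-1|+|g(z_0)+1|\le C^k\epsilon^{\theta/(n+\nu)}.$$
Thus $\epsilon\ge e^{-Ck}$, which proves (a).

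### Touching Boundaries

The next lemma follows the cusp method of Pawłucki and Pleśniak (1986).

**Lemma 13.**

- *(a) If $x_0\in\overline{X_+}$, then $\int_{X_+\cap B(x_0,t)}|w_+|\ge t^C$ for small $t$. The same holds for $X_-$ with $w_-$, and for $X_0$ with either weight.*
- *(b) If $x_0\in\overline{X_0}$, there is $C_1$ with the following property. If $(f,\rho)$ has effective degree $k\ge k_0$ and $\Delta_d\le k^{-C_1}$, then $g$ oscillates by at most $C/k$ on $\mathcal X\cap B(x_0,k^{-C_1})$.*

*Proof.* Each region is defined by finitely many strict analytic inequalities $\phi_l>0$, including those of the box. The curve selection lemma gives an analytic arc $\sigma$ with $\sigma(0)=x_0$ that lies in the region for $t>0$. By analyticity, there is an integer $D\ge1$ with $\phi_l(\sigma(t))\ge ct^D$ for $0<t\le t_0$.

Replace $\sigma$ by its Taylor polynomial of degree $D$, and decrease $c$ and $t_0$. Then every $\phi_l$ is at least $ct^D$ on the ball $B_t=B(\sigma(t),ct^D)$. So the relevant weights are at least $ct^{D\nu}$ on $B_t$. Since $B_t\subset B(x_0,Ct)$, part (a) follows.

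For (b), use this construction in $X_0$, and let $t_0k^{-2}\le t\le t_0$. The fraction of $B_t$ on which $|g|>1$ is at most $C\Delta_d\,t^{-D(n+\nu)}$. This is at most $k^{-2n}$ if $C_1$ is large. By (T2), $|P|\le C$ on $B_t$. Markov's inequality on a diameter of $B_t$ gives, for each unit vector $v$ and each $j\ge1$,
$$|\partial_v^jP(\sigma(t))|\le C\,(Ck^{2D+2})^j.$$
The derivative on the left is a polynomial in $t$ of degree at most $Dk$. By (T1), the bound extends to $t=0$ at the cost of a factor $T_{Dk}(1+3k^{-2})\le C$.

Taylor's formula at $x_0$ now gives $|P(x)-P(x_0)|\le C/k$ for $|x-x_0|\le k^{-2D-3}$. Take $C_1\ge2D+3$ and use $|g-P|\le2^{-k}$. ∎

Let $x_0$ lie in all three closures, and suppose that $\Delta_d\le k^{-C_1}$. For $k_0$ large, $g$ oscillates by less than $2$ on $\mathcal X\cap B(x_0,k^{-C_1})$. So on this set either $g\le1$ throughout or $g\ge-1$ throughout. In the first case its part in $X_+$ lies in $E_+$. In the second case its part in $X_-$ lies in $E_-$. Lemma 13(a) gives $\Delta_d\ge k^{-C}$, which proves (b). ∎

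## Appendix C: Proof of Proposition 3

(a) By Lemma 11(a), the Taylor polynomial of $g=f/\rho$ has error at most $(4eR^2/C_0)^{k/2}=2^{-k}$ on $\mathbb B_R$.

(b) We use a growth bound for exponential sums of the kind given by Tijdeman (1971). Let $S=\|g\|_{\mathbb B_R}$. For a unit vector $v\in\mathbb C^n$, put
$$F(t)=e^{\gamma t^2\sum_lv_l^2}\,\frac{d}{dt}g(tv).$$
Cauchy's estimate gives $|F|\le CS$ for $|t|\le1$. The function $F$ is a sum of $m$ exponentials with coefficients affine in $t$. Hence $\prod_{j=1}^{2m}(\partial_t-\mu_j)F=0$ for some $|\mu_j|\le C$.

Set $F_0=F$ and $F_j=F_{j-1}'-\mu_jF_{j-1}$, so that $F_{2m}=0$. Cauchy's estimate gives $|F_j(0)|\le C^{j+1}j!\,S$. We also have
$$F_{j-1}(t)=e^{\mu_jt}F_{j-1}(0)+\int_0^te^{\mu_j(t-u)}F_j(u)\,du.$$
By induction, $|F(t)|\le e^{C|t|}\sum_{j<2m}|F_j(0)|\,|t|^j/j!$. Integrating $\frac d{dt}g(tv)$, we obtain $|g|\le S\,(Cs)^{2m}e^{Cs^2}$ on $\mathbb B_s$ for $s\ge2$.

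Take $s=\sqrt k\ge2R$, and recall that $k\ge4m$. The Taylor polynomial $P$ of degree $k$ then satisfies
$$\|g-P\|_{\mathbb B_R}\le S\,(Cs)^{2m}e^{Cs^2}(R/s)^k\le S\delta_k,\qquad\delta_k:=C^kk^{-k/4}.$$
By (8), (T2) and (T3), we have $S\le C^k(1+S\delta_k)+S\delta_k$. Since $\delta_k$ decays faster than every exponential, this gives $S\le2C^k$ for large $k$. Then $S\delta_k\le2^{-k}$ for large $k$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 6

Call $F$ an *exact score* if $F-1=pU$ and $-F-1=qV$, where $U$ and $V$ are continuous and positive on $\mathcal X$.

**Lemma 14.** *If $p,q$ have no common zero in $\mathcal X$, there is an exact score that is real analytic near $\mathcal X$. If the boundaries are separated, there is an exact score that is an exponential polynomial.*

*Proof.* It suffices to find positive $U,V$ of the stated kind with $pU+qV=-2$, and to set $F=1+pU$.

By (4) and compactness, $\min(p,q)\le-c$ on $\mathcal X$. So, for large $T$,
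$$H:=-pe^{-Tp}-qe^{-Tq}\ge c-\frac1{eT}>0.$$
The functions $U=2e^{-Tp}/H$ and $V=2e^{-Tq}/H$ prove the first claim.

Now suppose that $pU_0+qV_0=1$. Take polynomials $U_1,V_1$ uniformly close to $U,V$ on $\mathcal X$. Then $Z=2+pU_1+qV_1$ is uniformly small there. So the exponential polynomials $U_1-ZU_0$ and $V_1-ZV_0$ are positive on $\mathcal X$, and they satisfy the required identity exactly. ∎

Suppose that $h_0\in\mathcal H$ is within $\epsilon\le1$ of an exact score on $\mathcal X$. Take $f=h_0/\epsilon$ and $\rho=1/\epsilon$. Then $\operatorname{sgn}(p)f_+\ge c|p|/\epsilon-1$, so the first integrand in (6) vanishes unless $|p|\le C\epsilon$. The same holds for the second integrand and $q$. By (5),
$$\mathcal A(\lambda)\le\lambda\|h_0\|^2/\epsilon^2+C\epsilon^{1+\nu}.\tag{9}$$

**Case 1, upper bound.** Let $F$ be an exact score that is an exponential polynomial. Its Taylor coefficients of degree $j$ have absolute sum at most $C^{j+1}/j!$, so $\|F\|_*<\infty$. Lemma 11(b) reaches accuracy $\epsilon$ with $m=o(\log(1/\epsilon))$. Hence $\|h_0\|\le\epsilon^{-o(1)}$. Take $\epsilon=\lambda^{1/(3+\nu)}$ in (9).

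**Case 1, lower bound.** Every $h\in\mathcal H$ is $\sqrt{2\gamma}\,\|h\|$-Lipschitz. Near an interior zero of $p$, consider parallel segments of length $c/(1+\|h\|)$, transversal to $\{p=0\}$ and centred on it. Along each segment, $f_+$ varies by at most $1$. So either $f_+\le1/2$ on the whole segment, or $f_+\ge-1/2$ on the whole segment. In both cases, $r(\operatorname{sgn}(p)f_+)\ge1/2$ on one half of it.

Integrating over the segments gives $\Delta_{dr}\ge c(1+\|h\|)^{-1-\nu}$. Minimizing over $\|h\|$ in (2) gives $\mathcal A(\lambda)\ge c\lambda^{(1+\nu)/(3+\nu)}$.

**Case 2, upper bound.** Approximate the analytic exact score by (T4), and then apply Lemma 11(c). By (9), for all large $k\ge\gamma$,
$$\mathcal A(\lambda)\le\lambda(Ck/\gamma)^k+Ce^{-ck},\tag{10}$$
with constants independent of $\gamma$. For $k=\lfloor L/(2\log L)\rfloor$ and small $\lambda$, the first term is at most $\sqrt\lambda$. This gives the claim.

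**Case 3, upper bound.** Let $G=2\min(1,[p]_+/t)-2\min(1,[q]_+/t)$, where $[u]_+=\max(u,0)$. This function is $C/t$-Lipschitz. For $t=C/k$, (T4) and Lemma 11(c) give $h_0$ within $1/2$ of $G$, with $\|h_0\|^2\le(Ck)^k$.

Take $f=2h_0$ and $\rho=2$. By (4), $f_+\ge1$ where $p\ge t$, and $f_+\le-1$ where $p\le0$. The same holds for $f_-$ and $q$. So $\mathcal A(\lambda)\le2\lambda(Ck)^k+Ck^{-1-\nu}$. Again take $k=\lfloor L/(2\log L)\rfloor$.

**Cases 2 and 3, lower bounds.** Since $\mathcal A(\lambda)<1$, only triples with $\|h\|^2\le2/\lambda$ matter in (2). As $\rho\ge1$, Proposition 3(a) shows that they have effective degree $k=\lceil2L/\log L\rceil$ for small $\lambda$. Now apply Proposition 2 and $\Delta_{dr}\ge\Delta_d$. This completes the proof of Theorem 4. ∎

**Proof of Proposition 6.** The set $X_0$ is a nonempty proper open subset of the interior of $\mathcal X$. So it has a boundary point $x_0$ in that interior. By symmetry, assume that $p(x_0)=0$. Then $x_0\in\overline{X_+}$ by Assumption 2(b).

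Take $k$ as in the previous paragraph. If $\Delta_d>k^{-C_1}$, we are done. Otherwise, Lemma 13(b) shows that $f_+$ oscillates by at most $C\rho_0/k\le1$ on $B(x_0,k^{-C_1})$. Hence $r(\operatorname{sgn}(p)f_+)\ge1/2$ either on the part of this ball in $X_+$ or on its part in $X_0$. Lemma 13(a) and (6) give $\Delta_{dr}\ge k^{-C}$. ∎

## Appendix E: Proofs of Theorem 7 and Corollary 8

We compare the linear program with a quadratic one, as do Wu and Zhou (2005). The one-sided constraints below are like those of Cotter, Shalev-Shwartz and Srebro (2013).

**Lemma 15.** *For $h\in\mathcal H$ and $\epsilon>0$, there is $\tilde h=\sum_i\alpha_iy_i\mathcal K(x_i,\cdot)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le\|h\|^2/(4\epsilon)$, such that $y_i\tilde h(x_i)\ge y_ih(x_i)-\epsilon$ for all $i$.*

*Proof.* Minimize $\frac12\|\tilde h\|^2$ under these $N$ affine constraints, which $h$ itself satisfies. The KKT conditions give the expansion with $\alpha_i\ge0$. Summing the complementary slackness equations gives $\epsilon\sum_i\alpha_i=\langle\tilde h,h\rangle-\|\tilde h\|^2\le\|h\|^2/4$. ∎

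**Uniform deviation.** This step holds uniformly for $\gamma\le\log N$. By Lemma 11(a), every $h$ with $\|h\|\le2/\lambda$ is within $1/N$ on $\mathcal X$ of a polynomial of degree $k=\lceil C\log N\rceil$.

We have $r(t)=\int_{-1}^1\mathbb I_{\{t<s\}}\,ds$. So, for a polynomial score with any offset, each term of (3) is a mixture with bounded total weight of indicators of sets $\{(x,y):y=y_0,\ Q(x)<0\}$, where $\deg Q\le k$. For each $y_0$, these sets have VC dimension at most $\binom{n+k}n$.

The Vapnik–Chervonenkis inequality bounds the uniform deviation over a class of dimension $V$ by $C\sqrt{(V+\log(1/\delta))/N}$, with probability $1-\delta$ (Boucheron, Bousquet and Lugosi 2005). Hence, with probability at least $1-1/N$, the empirical and true means of each term of (3) differ by at most
$$\delta_N=C\sqrt{(\log N)^n/N}.$$
This holds simultaneously for all $\|h\|\le2/\lambda$ and all offsets.

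**Upper bounds.** A minimizer of $J$ has $\|h\|\le\sum_i\alpha_i\le1/\lambda$. Let $(h^*,b^*,\rho^*)$ attain $\mathcal A(\sqrt\lambda)$ within $1/N$. Then $\|h^*\|\le2/\lambda$. Apply Lemma 15 to $h^*$ with $\epsilon=\sqrt\lambda$. The loss is nonincreasing and $1$-Lipschitz in $yf$, so
$$\min J\le\frac1N\sum_iL_{dr}\big(y_i(h^*(x_i)+b^*),\rho^*\big)+\sqrt\lambda+\frac{\sqrt\lambda}4\|h^*\|^2.$$
Using the deviation bound on both sides, and then Proposition 1, gives (7). The three upper bounds follow from Theorem 4, where $(1+\nu)/(3+\nu)\ge1/3$.

**Untied machine.** Apply the same argument to each of its two problems, with the comparison functions $\sqrt N\,p\,e^{-\gamma|x|^2}$ and $\sqrt N\,q\,e^{-\gamma|x|^2}$. By Lemma 11(b) with $m=1$, their norms are at most $C\sqrt N$. By (5), they make the right side of (6) at most $C/\sqrt N$. For $a\ge3$, we also have $\sqrt\lambda\,N\le1/\sqrt N$. So the excess risk is at most $C\delta_N$.

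**Lower bounds.** Suppose that $\|h\|/\rho\le N^A$. For fixed $\gamma$ and large $N$, Proposition 3(a) applies with $k=\lceil3A\log N/\log\log N\rceil$. Proposition 2 then gives both lower bounds. Minimizers of $J$ satisfy the hypothesis with $A=a$. This proves Theorem 7. ∎

**Proof of Corollary 8.** Let $\gamma=o(\log N)$, and fix $\tau>0$. For $k=\lceil\tau\log N\rceil$, the quantity $(k/(C_0\gamma))^{k/2}$ eventually exceeds every power of $N$. So Propositions 3(a) and 2(a) give $\Delta_d\ge N^{-C\tau}$ for large $N$, with $C$ independent of $\tau$. This is the first claim.

For the second claim, use (10) with $k=\gamma=\lceil c_1\log N\rceil$. It gives $\mathcal A(\sqrt\lambda)\le N^{-a/2}C^k+Ce^{-ck}$, which is polynomially small if $c_1$ is small. The proof of (7) is uniform in $\gamma\le\log N$, so the claim follows. ∎

## Appendix F: Proof of Theorem 10

Fix $\tau\in(0,1)$, and note that $\omega^k/2\le T_k(\chi)\le\omega^k$.

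**Upper bound on $\mathcal A$.** The function $F=x_2/s(x_1)$ is an exact score. The function
$$P=F\cdot\big(1-T_k(x_1)/T_k(\chi)\big)$$
is a polynomial of degree $k$, and $\|P-F\|_{\mathcal X}\le C\omega^{-k}$. By Lemma 11(c) and (9),
$$\mathcal A(\lambda)\le\lambda(Ck)^k+C\omega^{-(1+\nu)k}.$$
Take $k=\lfloor(1-\tau)L/\log L\rfloor$. For small $\lambda$, the first term is at most $\lambda^{\tau/2}$, which is smaller than the second.

**Lower bound on $\mathcal A$.** Let $\|h\|^2\le2/\lambda$, $\rho\ge1$ and $g=(h+b)/\rho$. Take $k=\lceil(1+\tau)L/\log L\rceil$. By Lemma 11(a), some polynomial $P$ of degree at most $k$ has $\|g-P\|_{\mathcal X}\le\lambda^{\tau/4}=o(\omega^{-k})$.

We may assume that $\Delta_d\le\omega^{-k}$. For every $t>0$, the volume of $E_+\cup E_-$ is at most $Ct+C\Delta_dt^{-\nu}$. So it is exponentially small in $k$. Since $X_0$ is convex, (T2) gives $|P|\le C$ on $X_0$. The vertical sections of $X_0$ have length at least $c$. By Markov's inequality and Taylor's formula, $|\partial P/\partial x_2|\le Ck^2$ within vertical distance $k^{-2}$ of these sections.

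Consider the polynomials
$$Q_\pm(x_1)=P\big(x_1,\pm s(x_1)\big)\mp1.$$
Since $s(\chi)=0$, we have $Q_-(\chi)-Q_+(\chi)=2$. By symmetry, assume that $|Q_+(\chi)|\ge1$. By (T1), $\|Q_+\|_{[-1,1]}\ge\omega^{-k}$, and $|Q_+|\ge\omega^{-k}/2$ on an interval $I\subset[-1,1]$ of length $1/(2k^2)$.

For $x_1\in I$, it follows that $g-1$ has constant sign on the vertical segment $|p|\le c\,\omega^{-k}k^{-2}$. One half of this segment therefore lies in $E_+$. Integrating $|w_+|$ over these halves gives
$$\Delta_{dr}\ge\Delta_d\ge c\,k^{-2}\big(\omega^{-k}k^{-2}\big)^{1+\nu}.$$
Letting $\lambda\to0$ and then $\tau\to0$ in the two bounds proves the theorem. ∎
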